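# Revealed Favoritism: Sharp Tests and Bounds When Connections Bring Independent, Symmetric News

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jury may promote connected candidates because it favors them or because it knows more about them. The existing method for separating these motives from promotion decisions needs a known error distribution, a deterministic bonus and full support. I drop all three requirements. I keep an additive threshold model with a risk-neutral jury and conditionally random connections, and assume that the news brought by a connection is symmetric and independent of the jury's other information. Plot the promotion probability of connected candidates against that of unconnected ones. Information alone can generate a continuous, strictly increasing curve other than the diagonal if and only if its signed area above the diagonal, accumulated from zero, is positive at every interior point and vanishes at one. This yields an exact test of impartiality on any compact support. It also yields sharp bounds on the effect of favors that may be random and depend on the candidate in any way. If the bonus is constant and the news has a known continuous distribution with full support, symmetry can be dropped, and I find the identified interval for the bonus on any finite support.

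## 1 Introduction

Candidates with a connection to the committee tend to do better, in universities (Zinovyeva and Bagues, 2015) and in politics (Jia, Kudamatsu and Seim, 2015). The committee may be granting them a favor, or it may be acting on what it knows about them. Excluding connected evaluators removes a distortion in the first case and destroys information in the second. The usual way to decide between the two is to wait and see how promoted candidates perform.

Bramoullé and Huremović (2026), henceforth BH, show that the decisions themselves can suffice. A favor shifts the relation between observable merit and success, whereas information flattens it. Their argument has three requirements. The error distribution of unconnected candidates must be known, which they call an anchor. The bonus must be deterministic and unrelated to some excluded covariates. And these covariates must move promotion probabilities over all of $(0,1)$.

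Each requirement matters. BH note that random favors would be counted as information, and lack of support defeats their semiparametric estimates for Spain. I show in Corollary 2 that a wrong anchor can produce a bonus of any size and sign from a jury that grants no favors.

This leaves a basic question open. Which promotion data reveal favoritism, and which could come from an impartial jury? I answer it without the three requirements. In their place I assume that the *news* conveyed by a connection, meaning the revision in expected ability, is symmetric and independent of what the jury already knew. The grade function is unrestricted, and the other unobservables may have any continuous distribution with full support.

The analysis has three stages. First, I characterize what information can do. Let $g(p)$ be the chance that an impartial jury promotes a connected candidate who would have chance $p$ if unconnected. Theorem 1 shows that, apart from the diagonal, the possible $g$ are exactly the increasing homeomorphisms of $[0,1]$ with

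$$\int_0^p (g(q)-q)\,dq>0\quad(0<p<1),\qquad \int_0^1 (g(q)-q)\,dq=0 .$$

A nonlinear model with three unknown functions thus reduces to linear conditions. With a constant bonus and full support, the sign of the bonus is the sign of the area between the observed curve and the diagonal.

Second, I let favors be arbitrary and support be limited. Theorem 2 gives the identified set for $g$ and, on any compact support, a necessary and sufficient condition for the data to admit an impartial explanation. Theorem 3 gives closed-form sharp bounds on the average effect of favors when their sign is unrestricted. The bounds collapse to a point exactly when baseline chances are uniformly distributed. With nonnegative favors and finite support, sharp bounds solve two linear programs.

Third, I study the size of a constant bonus when the distribution of news is known up to scale, continuous and of full support, but possibly skewed. Theorem 4 gives the identified interval on any finite support, and point identification up to scale under full support and a tail condition. It also implies that finite data cannot reveal favoritism through a connection premium unless skewness is restricted.

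These results address the critique of audit studies by Heckman and Siegelman (1993) and Heckman (1998), that unequal variances can mimic bias. Neumark (2012) answers it with normal errors and a linear index. BH free the index and one of the two error distributions, drawing on Lu's (2016) link between information and dispersed choices. The closest work in spirit is Deb and Renou, who ask which wage distributions statistical discrimination can explain. Here only binary decisions are observed.

The mathematics of Theorem 1 has precedents in other fields. Its inequalities are those of Moon (1963) and Thörnblad (2016) for tournament scores, and of Border (1991) for auctions. Part (b) is a continuum version of results on paired comparisons by Zermelo (1929) and Joe (1988); see Aldous and Kolesnik (2022). It is also close to the existence theorem of Alberti and Bellettini (1998) for phase transition profiles. Part (c) is the counterpart of the rule for the direction of a biological invasion in Wang, Kot and Neubert (2002). Theorem 4(b) is a uniqueness result for travelling waves of the kind in Lui (1983) and Chen (1997). I give self-contained proofs. To my knowledge, the link to the identification of bias is new, as are Theorems 2, 3 and 4(a).

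Section 2 presents the benchmark model. Section 3 allows arbitrary favors and limited support. Section 4 studies the size of the bonus, Section 5 turns to implementation, and Section 6 concludes.

## 2 Benchmark model

Following BH, a candidate with observable characteristics $x$ has ability $\varphi(x)+u+v$, where $\mathbb E u=0$ and the grade function $\varphi$ is unknown. The jury observes $x$ and $v$. If the candidate is connected ($c=1$), it also observes a signal $\theta$ and revises expected ability by the news $\varepsilon=\mathbb E(u\mid\theta)$. It may also grant her a bonus $B$. The jury is risk neutral and promotes when

$$\varphi(x)+v+c\,(\varepsilon+B)\ge 0. \tag{1}$$

Connections are conditionally random: $c$ is independent of $(v,\varepsilon,B)$ given $x$. The econometrician knows the promotion probabilities $P_0(x)$ and $P_1(x)$ of unconnected and connected candidates, which I take to lie in $(0,1)$.

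**Assumption 1 (independence).** The variables $x$, $v$ and $(u,\theta)$ are mutually independent. The distribution function $F$ of $-v$ is continuous and strictly increasing on $\mathbb R$.

**Assumption 2 (symmetry).** The variables $\varepsilon$ and $-\varepsilon$ have the same distribution.

Assumption 1 is the stronger of BH's two independence conditions. Assumption 2 holds when $u$ is symmetric and $\theta$ equals $u$ plus independent symmetric noise. Under independence it also holds in BH's heteroscedastic logit, where the characteristic function of $\varepsilon$ is a ratio of two real functions. Their semiparametric model does not impose it. I put no symmetry or moment condition on $v$.

Write $Q=F^{-1}$, and let $K$ be the distribution function of $-\varepsilon$. Call the news *regular* if $K$ is continuous and strictly increasing. Any distribution with mean zero is a possible distribution of news, as one sees by taking $\theta=u$.

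We have $P_0(x)=F(\varphi(x))$. Without favors, a connected candidate would be promoted with probability $g(P_0(x))$, where

$$g(p)=\mathbb E\,F(Q(p)+\varepsilon)=\int_0^1K\big(Q(p)-Q(q)\big)\,dq. \tag{2}$$

I call $g$ the *information curve*. If $B$ is constant, then $P_1=h(P_0)$ with

$$h(p)=\mathbb E\,F(Q(p)+B+\varepsilon)=\int_0^1K\big(B+Q(p)-Q(q)\big)\,dq. \tag{3}$$

Under *full support*, $P_0$ takes every value in $(0,1)$, so all of $h$ is observed.

A *curve* is a continuous, strictly increasing map of $[0,1]$ onto itself. Both $g$ and $h$ extend to curves. For any integrable function $f$, put

$$A_f(p)=\int_0^p(f(q)-q)\,dq .$$

A curve $f$ is *balanced* if $A_f>0$ on $(0,1)$ and $A_f(1)=0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) The information curve is the diagonal if $\varepsilon=0$ almost surely, and is balanced otherwise.*

*(b) Conversely, take any balanced curve $g$ and any regular symmetric distribution of news. There is a continuous, strictly increasing distribution function $F$ whose information curve is $g$. It is unique up to translation.*

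*(c) With a constant bonus and full support, $B$ has the sign of $A_h(1)$.*

*Proof.* (a) Symmetry gives $K(t)+K(-t)=1$ except at the countably many atoms of $\varepsilon$. Since $Q$ is injective,

$$K(Q(a)-Q(b))+K(Q(b)-Q(a))=1$$

for almost all $(a,b)$. The integral of $K(Q(a)-Q(b))$ over $[0,p]^2$ is therefore $p^2/2$. Integrating (2) gives

$$A_g(p)=\int_0^p\!\!\int_p^1K\big(Q(a)-Q(b)\big)\,db\,da. \tag{4}$$

Hence $A_g(1)=0$. If $\varepsilon$ is not zero, then $K(-t)>0$ for some $t>0$. By continuity of $Q$, the integrand is then positive near $(p,p)$, so $A_g(p)>0$ for $0<p<1$. If $\varepsilon=0$, then $g(p)=p$ by (2).

(b) We solve (2) for $Q$, first on a grid.

*Step 1: a finite problem.* Fix $n\ge2$. Let $s_i$ be the average of $g$ over $((i-1)/n,i/n]$. Then $s_1<\dots<s_n$ and $\sum_i(s_i-\frac12)=0$. Define the even function $\Psi(t)=\int_0^t(K-\frac12)$, and on $\mathbb R^n$ the function

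$$L(t)=\frac1n\sum_{i<j}\Psi(t_i-t_j)-\sum_i\Big(s_i-\frac12\Big)t_i .$$

Adding a constant to all coordinates leaves $L$ unchanged. Let $d_1,\dots,d_{n-1}$ be the gaps between the sorted coordinates of $t$, and let $p_k=k/n$. Then

$$\frac1n\sum_{i<j}|t_i-t_j|=n\sum_kp_k(1-p_k)\,d_k .$$

By the rearrangement inequality and summation by parts,

$$\sum_i\Big(s_i-\frac12\Big)t_i\le\sum_kd_k\sum_{i>k}\Big(s_i-\frac12\Big)=n\sum_k\Big[\frac{p_k(1-p_k)}2-A_g(p_k)\Big]d_k .$$

For each $\eta>0$ there is a $C\ge0$ with $\Psi(t)\ge(\frac12-\eta)|t|-C$. Thus

$$L(t)\ge n\sum_k\big[A_g(p_k)-\eta\big]d_k-nC .$$

Taking $\eta<\min_kA_g(p_k)$ shows that $L\to\infty$ as $\max_i t_i-\min_i t_i\to\infty$. So $L$ has a minimizer. Its first-order conditions are

$$s_i=\frac1n\sum_jK(t_i-t_j),\qquad i=1,\dots,n .$$

The right side is a strictly increasing function of $t_i$, the same for every $i$. Hence $t_1<\dots<t_n$.

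*Step 2: compactness.* Let $Q_n$ and $g_n$ equal $t_i$ and $s_i$ on $((i-1)/n,i/n]$, and normalize $Q_n(\frac12)=0$. The pair $(g_n,Q_n)$ satisfies the integral equation in (2). It also satisfies (4), because $K(t)+K(-t)=1$ for every $t$. Moreover, $g_n\to g$ uniformly.

Fix $0<\eta<\frac12$. Let $\gamma>0$ be the minimum of $A_g$ on $[\eta,1-\eta]$, and put $\delta=\min(\eta/2,\gamma/8)$. In (4), the points with $a>p-\delta$ or $b<p+\delta$ have measure at most $2\delta$. So for large $n$ and all $p\in[\eta,1-\eta]$,

$$\gamma/2\le A_{g_n}(p)\le2\delta+K\big(Q_n(p-\delta)-Q_n(p+\delta)\big).$$

It follows that $Q_n(p+\delta)-Q_n(p-\delta)\le-K^{-1}(\gamma/4)$. The $Q_n$ are therefore uniformly bounded on $[\eta,1-\eta]$. By Helly's theorem and a diagonal argument, a subsequence converges at every point of $(0,1)$ to a finite nondecreasing function $Q$. By dominated convergence, $Q$ solves the integral equation in (2).

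*Step 3: regularity.* The function $R(t)=\int_0^1K(t-Q(q))\,dq$ is a continuous, strictly increasing distribution function on $\mathbb R$, and $g=R\circ Q$. So $Q=R^{-1}\circ g$ is an increasing homeomorphism from $(0,1)$ onto $\mathbb R$. Take $F=Q^{-1}$.

*Step 4: uniqueness.* Let $Q$ and $\tilde Q$ be two solutions. Put $D=Q-\tilde Q$ and

$$\Delta(p,q)=K(Q(p)-Q(q))-K(\tilde Q(p)-\tilde Q(q)).$$

Then $\Delta(p,q)=-\Delta(q,p)$ and $\int_0^1\Delta(p,q)\,dq=0$. Hence

$$\iint\Delta(p,q)\,\big[\arctan D(p)-\arctan D(q)\big]\,dp\,dq=0 .$$

The integrand is nonnegative, and it is positive wherever $D(p)\ne D(q)$. Since $D$ is continuous, it is constant.

(c) By (3), $h(p)$ is strictly increasing in $B$ and equals $g(p)$ at $B=0$. By (a), $A_g(1)=0$. ∎

Let $\mathcal G$ consist of the balanced curves and the diagonal. It is a convex set, and by Theorem 1 it is exactly the set of information curves.

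Two features deserve comment. First, $g$ is the distribution function of the rank $F(-v-\varepsilon)$, while the rank $F(-v)$ is uniform. BH show that information produces a mean-preserving spread of latent grades, which are not observed. Symmetric news also produces a mean-preserving spread of ranks, whose distribution can be observed, and this is essentially its only implication. The rescaling of grades by which BH show that an anchor is needed does not in general preserve Assumptions 1 and 2.

Second, the set $\mathcal G$ does not depend on the shape of the news. Whatever some symmetric signal can explain without favors, a normal signal can explain too.

## 3 Extended model

Now let $B$ be any random variable. It may depend on $x$, $v$, $\theta$ and further shocks, so that $P_1$ need not be a function of $P_0$. Let $S$, the set of values of $P_0$, be any subset of $(0,1)$. The *identified set* of a quantity is the set of values it takes across the models that satisfy the stated assumptions and generate $(P_0,P_1)$.

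For compact $S$ and an increasing function $f$ on $S$, set $f(0)=0$ and $f(1)=1$. Define two envelopes on $[0,1]$. The upper envelope $\overline f(q)$ is the value of $f$ at the first point of $S\cup\{1\}$ that is at least $q$. The lower envelope $\underline f(q)$ is its value at the last point of $S\cup\{0\}$ that is at most $q$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) If favors are unrestricted, the identified set for the information curve is $\mathcal G$. If favors are nonnegative and otherwise unrestricted, it is*

$$\{g\in\mathcal G:\ g(P_0(x))\le P_1(x)\text{ for all }x\}.$$

*(b) Let $S$ be compact, and let $f:S\to(0,1)$ be continuous and strictly increasing. Then $f$ is the restriction of a member of $\mathcal G$ if and only if*

$$\int_0^p\big(\overline f(q)-q\big)\,dq>0\quad\text{and}\quad\int_p^1\big(\underline f(q)-q\big)\,dq<0\qquad\text{for all }p\in S. \tag{5}$$

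*In particular, the data can be generated without favors if and only if $P_1=f(P_0)$ for a continuous, strictly increasing $f$ satisfying (5). Normal news then suffices.*

*Proof.* (a) Theorem 1(a) gives $g\in\mathcal G$, and $B\ge0$ implies $P_1\ge g(P_0)$. Conversely, take $g\in\mathcal G$. If $g$ is balanced, choose normal news and the $F$ given by Theorem 1(b). If $g$ is the diagonal, choose no news and any $F$. Set

$$\varphi(x)=Q(P_0(x)),\qquad B(x)=Q\big(g^{-1}(P_1(x))\big)-\varphi(x).$$

This model generates the data, and $B(x)\ge0$ exactly when $g(P_0(x))\le P_1(x)$.

(b) Suppose $g\in\mathcal G$ extends $f$. Then $\underline f\le g\le\overline f$. The second inequality is strict on $(0,\min S)$, and the first is strict on $(\max S,1)$. Since $A_g\ge0$ and $A_g(1)=0$, (5) follows.

Conversely, assume (5). We construct a balanced extension. By compactness, (5) holds with a uniform margin $\gamma>0$. Fix $\eta>0$ smaller than $\gamma$, $\frac12\min S$ and $\frac12(1-\max S)$. The set $(0,1)\setminus S$ is a countable union of disjoint open intervals, which I call gaps.

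*Step 1: an extension that is constant on gaps.* For $\tau\in[0,1]$, let $f_\tau$ equal $f$ on $S$. On each gap $I=(a,b)$, let it equal the constant

$$y_I=f(a)+\Big[\eta+(1-2\eta)\frac{|I\cap[0,\tau]|}{|I|}\Big]\big(f(b)-f(a)\big).$$

Take $p\in S$. If $p\le\tau$, then $f_\tau\ge\overline f-\eta$ on $(0,p)$. If $p\ge\tau$, then $f_\tau\le\underline f+\eta$ on $(p,1)$. Therefore

$$\int_0^p(f_\tau-q)\,dq>0\ \text{ if }p\le\tau,\qquad\int_p^1(f_\tau-q)\,dq<0\ \text{ if }p\ge\tau. \tag{6}$$

The total $A_{f_\tau}(1)$ is continuous in $\tau$. At $\tau=0$ it is negative. Indeed, the first gap contributes a negative amount because $y_I\le\eta<\frac12\min S$ there, and (6) covers the rest. In the same way, it is positive at $\tau=1$.

Fix $\tau$ with $A_{f_\tau}(1)=0$. By (6), $A_{f_\tau}>0$ on $S$. On each gap, $A_{f_\tau}$ is strictly concave and nonnegative at the endpoints. Hence $A_{f_\tau}>0$ on $(0,1)$.

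*Step 2: smoothing.* Let $N$ be large. For each gap $I=(a,b)$, choose $N_I\ge N$ such that

$$\alpha=N_I(y_I-f(a))-1\quad\text{and}\quad\beta=N_I(f(b)-y_I)-1$$

are both at least one. With $s=(q-a)/(b-a)$, define on $I$

$$g(q)=y_I-(y_I-f(a))(1-s)^{\alpha}+(f(b)-y_I)s^{\beta}.$$

Let $g=f$ on $S\cup\{0,1\}$. Then $g$ is strictly increasing and maps onto $[0,1]$, so it is a curve. Each of the two power terms has integral $|I|/N_I$ over $I$. Hence $A_g=A_{f_\tau}$ outside the gaps, and $|A_g-A_{f_\tau}|\le1/N$ everywhere. In particular, $A_g(1)=0$.

On the first gap $(0,b)$ we have $g(q)\ge y_I[1-(1-q/b)^\alpha]$. This bound is concave and vanishes at zero. For fixed $\delta<\min(y_I,b)$, it exceeds $\delta$ at $q=\delta$ once $N$ is large. So $g(q)>q$ on $(0,\delta]$. Taking $\delta$ smaller if needed, the same argument gives $g(q)<q$ on $[1-\delta,1)$. Thus $A_g>0$ on both intervals. On $[\delta,1-\delta]$, $A_g>0$ for large $N$ by uniform approximation. So $g$ is balanced.

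The last claims follow from Theorem 1. ∎

The two inequalities in (5) have separate meanings. If $B\le0$ almost surely and $P_1=f(P_0)$, then $\underline f\le g$, and the second must hold. Its failure therefore shows that some connected candidates are favored. Failure of the first shows that some are penalized.

A single point already has content. If $S=\{p\}$ and $f(p)=r$, then (5) reads

$$p/2<r<(1+p)/2. \tag{7}$$

An impartial jury cannot halve a candidate's chance of success, or her chance of failure, by learning more about her. If $F$ and the news may vary with some covariates, the theorem applies within each value of those covariates. If they may vary with all of them, (7) is what remains.

I next turn to the decomposition that BH report. For any distribution of candidates, the total effect of a connection splits into effects of information and of favors, $TE=IE+FE$, where

$$IE=\mathbb E[g(P_0(x))-P_0(x)],\qquad FE=\mathbb E[P_1(x)-g(P_0(x))].$$

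When $B\ge0$, $FE$ is the share of connected candidates who are promoted only because of favors. Let $M$ be the distribution function of $P_0(x)$. Let $\check M$ and $\hat M$ be its greatest convex minorant and least concave majorant on $[0,1]$.

**Theorem 3.** *Under Assumptions 1 and 2, with unrestricted favors, the identified set for $FE$ is an interval with endpoints*

$$TE-\int_0^1(M-\check M)\qquad\text{and}\qquad TE+\int_0^1(\hat M-M).$$

*It is a single point if and only if $P_0(x)$ is uniformly distributed, in which case $FE=TE$.*

The proof uses concavification, as in Kamenica and Gentzkow (2011) and Kleiner, Moldovanu and Strack (2021).

*Proof.* By Theorem 2(a), we need the range of $IE$ over $\mathcal G$. It is an interval because $\mathcal G$ is convex. Let $U$ be uniform and let $T$ have distribution function $g$. Integration by parts gives

$$IE=\mathbb E M(U)-\mathbb E M(T).$$

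The conditions $A_g\ge0$ and $A_g(1)=0$ are equivalent to $\mathbb E\psi(T)\ge\mathbb E\psi(U)$ for all convex $\psi$ (Rothschild and Stiglitz, 1970). Hence

$$\mathbb E\check M(U)\le\mathbb E\check M(T)\le\mathbb E M(T)\le\mathbb E\hat M(T)\le\mathbb E\hat M(U),$$

which gives the bounds.

We show that $\mathbb E M(T)$ can approach $\mathbb E\check M(U)$; the other case is identical. Fix $\eta>0$ and a countable dense set $E\subset(0,1)$ of continuity points of $M$. The value $\check M(t)$ is the infimum of the heights at $t$ of the chords of $M$. The function $M$ is right-continuous, and continuous at $1$. So if $t\in(0,1)$ is a continuity point, we may restrict to chords with endpoints $a<t<b$ in $E$. Let $(a(t),b(t))$ be the first such pair, in a fixed enumeration, whose chord has height below $\check M(t)+\eta$.

Given $U$, draw $V\in\{a(U),b(U)\}$ so that $\mathbb E(V\mid U)=U$. Then $\mathbb EM(V)\le\mathbb E\check M(U)+\eta$. For $0<\kappa<1$, put $T_\kappa=(1-\kappa)V+\kappa U$. This variable has no atoms, since $V$ takes countably many values, and $\mathbb E(T_\kappa\mid U)=U$. Its distribution function $g_\kappa$ is therefore continuous, with $A_{g_\kappa}\ge0$ and $A_{g_\kappa}(1)=0$.

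For any fixed balanced curve $g^*$, the curve $(1-\kappa)g_\kappa+\kappa g^*$ is balanced. As $\kappa\to0$, the expectation of $M$ under it tends to $\mathbb EM(V)$, because $M$ is continuous on $E$. This proves sharpness.

Finally, the endpoints coincide exactly when $\check M=\hat M$ on $(0,1)$, that is, when $M(t)=t$. ∎

Theorem 3 gives a way to remove information without estimating it. If $P_0(x)$ has a positive density on $(0,1)$, weight each candidate by the inverse of that density. The weighted effect of connections is then due entirely to favors, however these vary across candidates. No other distribution of baseline chances has this property.

The theorem also shows why competitive exams are hard to read. If baseline chances have a nonincreasing density with mean $\bar p$, then $\hat M=M$ and $\check M(t)=t$. Information alone can then produce any average effect strictly between $0$ and $\frac12-\bar p$.

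## 4 The size of the bonus

I now return to a constant bonus and take the distribution of news as known. Multiplying all grades by a positive constant changes no decision. So if the news is only known up to scale, the results apply to the bonus measured in that scale. With normal news, they concern $B/\mathrm{sd}(\varepsilon)$. The function $F$ remains unknown.

Suppose first that $P_0$ takes finitely many values $p_1<\dots<p_J$, and that $P_1$ takes the corresponding values $r_1<\dots<r_J$. Put $p_0=0$ and $p_{J+1}=1$. Let $\overline B$ be the supremum of the numbers $b$ for which some $s_1<\dots<s_J$ satisfy

$$\sum_{k=1}^J(p_k-p_{k-1})\,K(b+s_j-s_k)<r_j\qquad\text{for all }j. \tag{8}$$

Let $\underline B$ be the infimum of the numbers $b$ for which some $s'_1<\dots<s'_J$ satisfy

$$p_1+\sum_{k=1}^J(p_{k+1}-p_k)\,K(b+s'_j-s'_k)>r_j\qquad\text{for all }j. \tag{9}$$

**Theorem 4.** *Let Assumption 1 hold and let $B$ be constant. Suppose the distribution of news is known and regular. It need not be symmetric.*

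*(a) With finite support, the identified set for $B$ is $\{b:\underline B<b<\overline B\}$.*

*(b) With full support, suppose that $h(p)-p$ is nondecreasing on $[0,\delta]$ and on $[1-\delta,1]$ for some $\delta>0$. Then $B$ and $g$ are identified, and $F$ is identified up to translation.*

*Proof.* (a) The left sides of (8) and (9) are continuous and increasing in $b$. So (8) is solvable exactly when $b<\overline B$, and (9) exactly when $b>\underline B$.

If a model with bonus $b$ generates the data, take $s_j=s'_j=Q(p_j)$. Bounding $Q$ in (3) by its values at the ends of each interval $(p_k,p_{k+1})$ gives (8) and (9).

Conversely, suppose that $s$ solves (8) and $s'$ solves (9) for the same $b$. We construct $F$ by monotone iteration.

For $t=(t_1<\dots<t_J)$, put $t_0=-\infty$ and $t_{J+1}=+\infty$. For $k=0,\dots,J$, let

$$z_k(t)=\max\{t_k,\min(0,t_{k+1})\}$$

be the point of $[t_k,t_{k+1}]$ closest to zero. Let $V$ and $V'$ be independent and uniform on $(0,1)$. Define

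$$W_0=t_1+\ln V',\qquad W_J=t_J-\ln V',\qquad W_k=(1-V')t_k+V't_{k+1}\quad(0<k<J).$$

For an integer $N$, set $Y_k(t)=(1-V^N)z_k(t)+V^NW_k$. This variable has no atoms, and its support is the closure of $(t_k,t_{k+1})$. It is continuous and nondecreasing in $t$, and it tends to $z_k(t)$ as $N\to\infty$.

Let $F_t$ be the mixture of the distributions of the $Y_k(t)$ with weights $p_{k+1}-p_k$. It is continuous and strictly increasing, with $F_t(t_j)=p_j$. Put

$$R_t(y)=\mathbb E\,F_t(y+b+\varepsilon)=\sum_{k=0}^J(p_{k+1}-p_k)\,\mathbb E\,K\big(b+y-Y_k(t)\big),$$

and $\Gamma_j(t)=R_t^{-1}(r_j)$. The map $\Gamma$ sends increasing vectors to increasing vectors and preserves the coordinatewise order. If $\Gamma(t)=t$, then $F_t$ and $b$ generate the data.

Take $L$ large enough that $\underline t=(s_j-L)_j$ has negative coordinates and $\overline t=(s'_j+L)_j$ has positive ones. Then $z_k(\underline t)=\underline t_{k+1}$ for $k<J$, and $z_J(\underline t)=0$. As $N\to\infty$, $R_{\underline t}(\underline t_j)$ therefore tends to the left side of (8) plus $(1-p_J)K(b+s_j-L)$. Likewise, $R_{\overline t}(\overline t_j)$ tends to the left side of (9) minus $p_1[1-K(b+s'_j+L)]$.

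Choosing first $L$ and then $N$ large, we get

$$\underline t\le\Gamma(\underline t)\le\Gamma(\overline t)\le\overline t .$$

The iterates $\Gamma^n(\underline t)$ thus increase to a finite limit $t$ with $t_1\le\dots\le t_J$. The sum defining $R_t(y)$ is jointly continuous in $y$ and in such vectors $t$, so $R_t(t_j)=r_j$. Since the $r_j$ are distinct, so are the $t_j$. Hence $t$ is the required fixed point.

(b) Let $(F,B)$ and $(\tilde F,\tilde B)$ both generate $h$, with $B\le\tilde B$. For real $a$, put $d_a(t)=F(t)-\tilde F(t+a)$. By (3),

$$h(F(t))-h(\tilde F(t+a))\le\mathbb E\,d_a(t+\tilde B+\varepsilon), \tag{10}$$

and the inequality is strict if $B<\tilde B$.

Suppose $d_a$ is positive somewhere. It is continuous and vanishes at $\pm\infty$, so it has a positive maximum at some point $t_a$. Because $\varepsilon$ has full support, the right side of (10) is less than $d_a(t_a)$. Writing $p=F(t_a)$ and $\tilde p=\tilde F(t_a+a)$, we obtain

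$$p>\tilde p\qquad\text{and}\qquad h(p)-p<h(\tilde p)-\tilde p .$$

The tail condition then forces $p>\delta$ and $\tilde p<1-\delta$. That is,

$$F^{-1}(\delta)<t_a<\tilde F^{-1}(1-\delta)-a. \tag{11}$$

This is impossible for large $a$, so $d_a\le0$ for large $a$. For very negative $a$, on the other hand, $d_a(0)>0$. Hence there is a least $a^*$ with $d_{a^*}\le0$.

As $a\uparrow a^*$, the points $t_a$ stay bounded by (11). Any limit point $t^*$ satisfies $d_{a^*}(t^*)=0$. At $(t^*,a^*)$, the left side of (10) is zero and the right side is at most zero, so both vanish. Therefore $B=\tilde B$, and $d_{a^*}\equiv0$ by continuity and the full support of $\varepsilon$. By (2), translating $F$ does not change $g$. ∎

The tail condition in (b) concerns the observed curve. It holds for heteroscedastic logit and probit curves in which connected candidates have the larger variance.

Part (a) shows why skewness must be restricted. Suppose $r_j\ge p_j$ for all $j$. Spreading the $s_j$ far apart solves (8) for every $b$. Placing the $s'_j$ close together solves (9) at $b=0$ whenever $K(0)=\mathbb P(\varepsilon\ge0)>r_J$. Regular news with mean zero can have $K(0)$ arbitrarily close to one, if it is usually slightly good and occasionally very bad. Such news explains any finite table of increasing promotion rates with a connection premium, without any favors.

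## 5 Empirical implementation

With finitely many cells, Theorem 2 reduces to linear programming. Let $P_0$ take the values $p_1<\dots<p_J$ with probabilities $\mu_1,\dots,\mu_J$. Let $r_j$ now denote the infimum of $P_1(x)$ over candidates with $P_0(x)=p_j$.

**Corollary 1.** *Under Assumptions 1 and 2, with nonnegative favors, the identified set for $(g(p_1),\dots,g(p_J))$ consists of the vectors $g_1<\dots<g_J$ such that, for every $j$,*

$$g_j\le r_j,\qquad\sum_{k\le j}(p_k-p_{k-1})g_k>\frac{p_j^2}2,\qquad\sum_{k\ge j}(p_{k+1}-p_k)g_k<\frac{1-p_j^2}2 .$$

*If this set is nonempty, the sharp bounds on $FE$ are the minimum and maximum of $\mathbb EP_1(x)-\sum_j\mu_jg_j$ subject to the weak versions of these inequalities.*

*Proof.* The last two inequalities are (5) for a finite set, and they imply $0<g_1$ and $g_J<1$. Apply Theorem 2. The closure of a nonempty set defined by finitely many linear inequalities is obtained by making them all weak. ∎

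Sampling error is easy to allow for. Suppose that $P_0(x_j)\le\bar p_j$ and $P_1(x_j)\ge\underline r_j$ hold simultaneously with probability $1-\alpha$. Let $\ell(q)=\max\{\underline r_j:\bar p_j\le q\}$, with $\max\emptyset=0$. If $B\le0$, then $\ell\le g$ on that event. Rejecting when $\int_p^1(\ell(q)-q)\,dq>0$ for some $p$ therefore gives a test of level $\alpha$.

The next result shows how much an anchor can decide.

**Corollary 2.** *For every real $b$, there is a model with normal news, full support and no favors in which a logistic anchor with BH's zero-median condition returns the bonus $b$. In this model $P_1$ is an increasing function of $P_0$, so their semiparametric restriction holds.*

*Proof.* Let $\Lambda$ be the logistic distribution function. The procedure returns $-\Lambda^{-1}(p^*)$, where $h(p^*)=\frac12$. The pair $p=\Lambda(-b)$, $r=\frac12$ satisfies (7). By the proof of Theorem 2(b), some balanced curve passes through it. Theorem 1(b) provides $F$, and we let $\varphi$ range over $\mathbb R$. ∎

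As an illustration, consider the curves $h(p)=\Lambda\big((\Lambda^{-1}(p)+B)/\sigma\big)$ that BH fit for Associate Professor candidates in their Table 1. I treat these curves as data, ignore sampling error and choose the ranges myself.

For Italy, $B=0.230$ and $\ln\sigma=0.137$, and baseline chances are common on both sides of one half. On $S=[0.1,0.9]$,

$$\int_{0.1}^1(\underline h(q)-q)\,dq\approx0.033-0.006>0 .$$

Condition (5) fails. Under Assumptions 1 and 2, this curve reveals favors whatever the error distribution.

For Spain, $B=0.497$ and $\ln\sigma=0.179$, and 15,440 of 15,492 candidates have baseline chances below one half. On $S=[0.01,0.5]$ we have $0<h(p)-p<0.13$ and $h(0.5)\approx0.602$. The first inequality in (5) is immediate. The second holds because

$$\int_p^1(\underline h(q)-q)\,dq<0.065-0.073<0\qquad\text{for all }p\in S .$$

An impartial jury with normal news reproduces this curve exactly on $S$. The case for favoritism in Spain must therefore rest on further assumptions or on other evidence, such as the post-promotion outcomes that BH also examine.

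## 6 Discussion and Conclusion

With independent, symmetric news, promotion decisions can reveal favoritism even when errors are unknown, favors are arbitrary and support is limited. The area conditions state exactly when they do. I close with the scope of the assumptions.

**Competition.** When the number of positions is fixed, the bar is an order statistic of the rivals' grades. If the rivals' grades are independent of the candidate's own characteristics, connection and unobservables, the bar can be absorbed into $v$. The resulting error is generally neither logistic nor symmetric, which does not affect the results here. Counterfactuals then hold the rivals' treatment fixed.

**Skewness and risk aversion.** Suppose a connection changes an impartial grade by $Z$, independent of $(v,x)$. Let $\rho$ be the Kolmogorov distance between the distributions of $Z$ and $-Z$. Their equal mixture is symmetric, so by (2) the information curve lies uniformly within $\rho/2$ of a member of $\mathcal G$. The bounds of Theorem 3 remain valid when widened by $\rho/2$, though I do not claim that they are then sharp. This covers BH's mean-variance jury, for which $Z$ is the news plus a risk premium. I do not identify that premium separately from favors.

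**Several types of connection.** The bounds apply to each type separately. They need not be jointly sharp, since all types share the same $F$. Characterizing the joint restrictions is an open problem.

**Policy implications.** The results apply to correspondence studies in which employers have additional independent, symmetric information about one group. Theorem 3 suggests a design. Résumé quality should be varied so that baseline callback rates are spread as evenly as possible over $(0,1)$. The closer their distribution is to uniform, the less of the measured gap information can explain.

## References

Alberti, G. and G. Bellettini (1998). A nonlocal anisotropic model for phase transitions. Part I: The optimal profile problem. *Mathematische Annalen* 310.

Aldous, D. and B. Kolesnik (2022). To stay discovered: On tournament mean score sequences and the Bradley–Terry model. *Stochastic Processes and their Applications* 150.

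Border, K. (1991). Implementation of reduced form auctions: A geometric approach. *Econometrica* 59.

Bramoullé, Y. and K. Huremović (2026). Promotion through connections: Favors or information? arXiv:1708.07723, version of June 22, 2026.

Chen, X. (1997). Existence, uniqueness, and asymptotic stability of traveling waves in nonlocal evolution equations. *Advances in Differential Equations* 2.

Deb, R. and L. Renou. Which wage distributions are consistent with statistical discrimination? Working paper.

Heckman, J. (1998). Detecting discrimination. *Journal of Economic Perspectives* 12.

Heckman, J. and P. Siegelman (1993). The Urban Institute audit studies: Their methods and findings. In M. Fix and R. Struyk (eds.), *Clear and Convincing Evidence*. Urban Institute Press.

Jia, R., M. Kudamatsu and D. Seim (2015). Political selection in China: The complementary roles of connections and performance. *Journal of the European Economic Association* 13.

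Joe, H. (1988). Majorization, entropy and paired comparisons. *Annals of Statistics* 16.

Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101.

Kleiner, A., B. Moldovanu and P. Strack (2021). Extreme points and majorization: Economic applications. *Econometrica* 89.

Lu, J. (2016). Random choice and private information. *Econometrica* 84.

Lui, R. (1983). Existence and stability of travelling wave solutions of a nonlinear integral operator. *Journal of Mathematical Biology* 16.

Moon, J. (1963). An extension of Landau's theorem on tournaments. *Pacific Journal of Mathematics* 13.

Neumark, D. (2012). Detecting discrimination in audit and correspondence studies. *Journal of Human Resources* 47.

Rothschild, M. and J. Stiglitz (1970). Increasing risk: I. A definition. *Journal of Economic Theory* 2.

Thörnblad, E. (2016). Tournament limits: Degree distributions, score functions and self-converseness. arXiv:1611.09579.

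Wang, M.-H., M. Kot and M. Neubert (2002). Integrodifference equations, Allee effects, and invasions. *Journal of Mathematical Biology* 44.

Zermelo, E. (1929). Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift* 29.

Zinovyeva, N. and M. Bagues (2015). The role of connections in academic promotions. *American Economic Journal: Applied Economics* 7.
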